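# Learning Halfspaces from a Crowd of Halfspaces: Beating the Quadratic Overhead with a Second Question

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a crowd answers each question correctly with probability $\frac12+\beta$, PAC learning by majority votes costs order $1/\beta^2$ queries per training example. We ask whether this price is necessary when each worker, however wrong, is self-consistent, in the sense of answering by a halfspace of its own up to a slip rate $\nu$. We show that, as the target error $\epsilon$ tends to zero, the optimal price is $1/\beta+\nu/\beta^2$ up to logarithmic factors. It is attained by asking each worker only two questions, with no expert and no knowledge of $\nu$. With one question per worker, the quadratic price is necessary even when $\nu=0$. We also determine the remaining additive cost up to logarithmic factors. It is $\epsilon^{-(d-3)/(d-2)}/\beta^2$ with two questions per worker in fixed dimension $d$, and $d/\beta^2$ with $\lceil d/\beta\rceil$ or more. The results are distribution-independent and hold for both labels and pairwise comparisons.

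**Keywords:** PAC learning, crowdsourcing, pairwise comparisons, crossing number, variance reduction

## 1 Introduction

A crowd can make up for noisy answers by repetition. Suppose a random worker labels any given instance correctly with probability at least $\frac12+\alpha$, and compares any given pair correctly with probability at least $\frac12+\beta$. Awasthi et al. [2017] learn halfspaces in $\mathbb R^d$ to error $\epsilon$ from $\tilde O(d/(\epsilon\alpha^2))$ crowd labels. Zeng and Shen [2020] replace almost all the labels by comparisons, using $\tilde O(1/\alpha^2)$ labels and $\tilde O(d/(\epsilon\beta^2))$ comparisons. They treat the quadratic factor as unavoidable and concentrate on removing logarithms.

The quadratic factor is indeed the cost of deciding one question. A learner has many questions, however, and can put several to the same worker. The filter of Zeng and Shen already asks one worker to compare an instance with two support instances, and its analysis treats the two answers as independent. If a worker errs because it weighs the features wrongly, its answers are far from independent. This leads to our question: *how many queries are needed when the workers are themselves close to halfspaces, and how many questions must each worker answer?*

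Such a crowd need not contain a single good worker. Take instances $(\cos a,\sin a,\pm\tau)$, target $(0,0,1)$ and workers $(\cos b,\sin b,1)$, with uniform angles and small $\tau$. Every worker has the same label accuracy, barely above $\frac12$, so there are no weak workers to screen out.

We answer the question with matching upper and lower bounds. The *load* is the largest number of questions put to one worker. The parameter $\nu$ is the rate at which workers deviate from their own halfspaces. Every crowd with a correct majority has $\nu\le\frac12$, so the results cover all such crowds and improve on the quadratic bound when $\nu$ is small.

**Table 1:** Query bounds, omitting logarithmic factors. When $\beta\ge\alpha$, the totals in the last two rows are optimal for their loads, and no larger load improves on the last row.

| Work | Load | #Labels | #Comparisons |
|---|---|---|---|
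| Awasthi et al. [2017] | 1 | $d/(\epsilon\alpha^2)$ | none |
| Zeng and Shen [2020] | 2 | $1/\alpha^2$ | $d/(\epsilon\beta^2)$ |
| Theorem 2, $d$ fixed | 2 | $1/\alpha^2$ | $\frac1\epsilon\big(\frac1\beta+\frac{\nu}{\beta^2}\big)+\frac{1}{\beta^2}\epsilon^{-\frac{d-3}{d-2}}$ |
| Theorem 2 | $\lceil d/\beta\rceil$ | $1/\alpha^2$ | $\frac d\epsilon\big(\frac1\beta+\frac{\nu}{\beta^2}\big)+\frac d{\beta^2}$ |

### 1.1 Summary of contributions

The result has three components.

1) **Two questions per worker.** We order the questions so that every halfspace changes its answer only rarely along the order. Most workers then agree with themselves on nearby questions, so differences of vote shares are cheap to estimate. To reach the optimal exponent, we show that it suffices to ask about sets in convex position.

2) **Longer sessions.** We learn many workers roughly and a few workers precisely, and combine their predicted answers in a telescoping sum. For $\nu=0$ and $\epsilon\ge\beta$, the comparisons needed for the whole task cost as much as $\tilde O(d)$ majority votes.

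3) **Lower bounds.** We show that every term is necessary for loads one, two and infinity, against adaptive learners that use both types of query.

**Roadmap.** Section 2 reviews earlier work and Section 3 sets up the model. Section 4 gives the algorithms and their guarantees, and Section 5 lists what remains open. The proofs are in the appendix.

## 2 Related Works

**Learning from the crowd.** Much of the literature saves queries by identifying reliable workers [Karger et al., 2011]. When a fraction $a$ of the workers is perfect, Awasthi et al. [2017] obtain overhead $O(1/a)$ using load $O(1/a)$ and $O(1/a)$ expert queries. Zeng and Shen [2023] also use an expert to cope with an unreliable majority. We assume neither an expert nor any accurate worker.

**Learning with comparisons.** Kane et al. [2017] show that comparisons give exponential savings under a margin or bounded bit complexity, and that otherwise $\Omega(1/\epsilon)$ queries can be necessary in three dimensions. Hopkins et al. [2020] extend the positive results to Massart noise. Like Zeng and Shen [2020], we allow arbitrary distributions.

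**Variance reduction.** Saad et al. [2023] show that two bounded, jointly sampled bandit arms with gap $\Delta$ can be separated with about $1/\Delta+\mathrm{Var}/\Delta^2$ samples, where $\mathrm{Var}$ is the variance of their difference. Our estimate for one pair of questions rests on the same principle. The new task is to make such variances small for every crowd and every instance distribution. Our telescoping estimator is a form of multilevel Monte Carlo [Heinrich, 2001; Giles, 2008], adapted to give accuracy on all questions at once.

**Geometric tools.** We use the spanning paths with low crossing number of Chazelle and Welzl [1989]; see Csikós and Mustafa [2026] for recent constructions. The cell count in Lemma 5 is a simple relative of the zone theorem of Aronov et al. [1993]. Testing a hypothesis on its teaching set follows Hegedűs [1995], and choosing a central hypothesis follows Maass and Turán [1994].

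## 3 Preliminaries

Instances are drawn from an unknown distribution $\mathcal D$ on $\mathcal X\subseteq\mathbb R^d\setminus\{0\}$, where $d\ge3$. For $v\ne0$, let $h_w(v)=\operatorname{sign}(w\cdot v)$, with a tie broken by the sign of the first nonzero coordinate of $v$. Then $h_w(cv)=\operatorname{sign}(c)h_w(v)$ for $c\neq0$. On any finite set, $h_w$ agrees with a slightly perturbed weight vector that has no ties. The target is $h^*=h_{w^*}$, and the error of a classifier $h$ is $\Pr_{x\sim\mathcal D}[h(x)\ne h^*(x)]$.

**Questions and workers.** A *question* asks for the label of a sampled instance $x$, or for the comparison of two distinct sampled instances $x,x'$. We write it as the vector $v=x$ or $v=x-x'$, so its correct answer is $h^*(v)$.

A worker is a function $g$ from questions to $\{\pm1\}$. Any randomness in its behavior is part of $g$. The learner draws workers independently from a distribution $\mathcal P$ and may return to a worker later. Each answer costs one query.

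**Assumption 1.** For each label question $v$, $\Pr_{g\sim\mathcal P}[g(v)=h^*(v)]\ge\frac12+\alpha$. For each comparison the same holds with $\beta$. The learner knows $\alpha,\beta\in(0,\frac12]$.

**Assumption 2.** The crowd is *$\nu$-coherent* for some $\nu\in[0,\frac12]$. That is, there is a joint distribution of a worker $g\sim\mathcal P$ and a vector $w$ such that $\Pr[g(v)\ne h_w(v)]\le\nu$ for every question $v$.

Assumption 1 is the noise condition of Zeng and Shen [2020]. It implies Assumption 2 with $\nu=\frac12$, by taking $w=w^*$. Assumption 2 allows random slips, and it also allows a fraction $\nu$ of arbitrary workers. Our algorithms are not given $\nu$.

**Cost.** A learner *uses $Q$ queries* if, with probability at least $1-\delta$, it makes at most $Q$ queries and returns a classifier of error at most $\epsilon$. For constant $\delta$, its labeling and comparison *overheads* are its two query counts divided by $m_\epsilon=\frac d\epsilon\log\frac1\epsilon$. We write
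$$\gamma(\mu)=\frac1\mu+\frac{\nu}{\mu^2}.$$
The notation $\tilde O$ hides powers of $\log\frac d{\epsilon\delta}$, or of $\log\frac{2n}\delta$ in statements about $n$ questions. A subscript $d$ allows the constant to depend on $d$.

### 3.1 A natural approach and its cost

Let $p(v)=\mathbb E\,g(v)$. A *batch with margin $\mu$* is a finite set of questions satisfying $h^*(v)p(v)\ge2\mu$. To *decode* a batch is to find $h^*$ on it. The label questions on a sample form a batch with margin $\alpha$. Alternatively, the following standard search labels the sample through batches with margin $\beta$.

> **Algorithm 1: Pivot.** Let $R$ be the set of distinct sample instances. While $R\neq\emptyset$:
> 1. Pick $x_0\in R$ uniformly, and label it by a majority vote of fresh workers.
> 2. Decode the batch $\{x-x_0:x\in R\setminus\{x_0\}\}$.
> 3. If $x_0$ is positive, label all larger instances positive. Otherwise label all smaller instances negative. Remove the labeled instances from $R$.

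**Proposition 1.** *Run Algorithm 1 on $n$ instances with correct votes and decodings. Then every label is correct. With probability at least $1-2\delta$, there are at most $\lceil4\ln(n/\delta)\rceil$ rounds and the batch sizes sum to at most $4n/\delta$.*

The natural way to decode $n$ questions is to hold $n$ separate votes. This has load one and costs $\tilde O(n/\mu^2)$ queries, however coherent the crowd is. The next section gives cheaper decoders.

## 4 Main Algorithms and Performance Guarantees

Define
$$F_1(\mu)=\frac{d}{\epsilon\mu^2},\qquad F_2(\mu)=\frac{d\,\gamma(\mu)}{\epsilon}+\frac{\epsilon^{-(d-3)/(d-2)}}{\mu^2},\qquad F_\infty(\mu)=\frac{d\,\gamma(\mu)}{\epsilon}+\frac d{\mu^2}.$$

**Theorem 2 (Main result).** *Let $L\in\{1,2,\infty\}$ and $\nu\in[0,\frac12]$, and consider all distributions, targets and crowds satisfying Assumptions 1 and 2.*

*(a) There is a learner of load at most $L$ that uses $\tilde O(F_L(\alpha))$ labels and no comparisons. There is another that uses $\tilde O(1/\alpha^2)$ labels and $\tilde O(F_L(\beta))$ comparisons. For $L=2$ the constants depend on $d$. For $L=\infty$, loads $\lceil d/\alpha\rceil$ and $\lceil d/\beta\rceil$ suffice, respectively.*

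*(b) If $\alpha,\beta\le\frac1{16}$, $\epsilon\le\frac1{32}$ and $\delta\le\frac13$, then every learner of load at most $L$ needs, in the worst case,*
$$\Omega\big(1/\alpha^2+F_L(\max\{\alpha,\beta\})\big)$$
*queries in total. The constant is absolute.*

*The learners in (a) run in polynomial time for fixed $d$. For $L=\infty$ and $\nu=0$, the time is also polynomial in $d$.*

For $d=3$ the functions $F_2$ and $F_\infty$ have the same order, so two questions per worker are as good as any number. In every dimension, two questions suffice to improve the $O(1/\beta^2)$ overhead of Zeng and Shen [2020] without losing a logarithm.

**Corollary 3.** *Fix $d,\alpha,\beta$ and $\delta=0.1$. As $\epsilon\to0$, there is a learner of load two with labeling overhead $o(1)$ and comparison overhead at most $C(1/\beta+\nu/\beta^2)+o(1)$, where $C$ is an absolute constant.*

### 4.1 Analysis of load two

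The *crossing number* of an ordering $v_0,\dots,v_{n-1}$ is the maximum over $w$ of the number of indices $i$ with $h_w(v_{i-1})\ne h_w(v_i)$. When it is small, the difference between one worker's answers to nearby questions is usually zero. Adding estimated differences along the whole order would accumulate too much error, so we add them along a dyadic tree.

> **Algorithm 2: Chain.** The input is an ordered batch $v_0,\dots,v_{n-1}$ with margin $\mu$. Put $\ell=\ln(4n/\delta)$ and $\theta_j=\mu/(4(j+1)^2)$.
> 1. Let $\hat p_0$ be the mean answer of $\lceil2\ell/\mu^2\rceil$ fresh workers to $v_0$.
> 2. For $i=1,\dots,n-1$, let $2^j$ be the largest power of two dividing $i$, and let $i'=i-2^j$. A *trial* draws a fresh worker and returns $Z=(g(v_i)-g(v_{i'}))/2$.
>    - Run $\lceil8\ell/\theta_j\rceil$ trials, and let $\hat q_i$ be the fraction with $Z\ne0$.
>    - Run $\lceil16\ell(\hat q_i+\theta_j)/\theta_j^2\rceil$ new trials, with mean $\bar Z$. Set $\hat p_i=\hat p_{i'}+2\bar Z$.
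> 3. Return the signs of the $\hat p_i$.

**Lemma 4.** *Let the ordering have crossing number $\kappa$. With probability at least $1-\delta$, Algorithm 2 decodes the batch using*
$$O\Big(\log\frac{2n}{\delta}\Big(n\gamma(\mu)+\frac{1+\kappa\log^5(2n)}{\mu^2}\Big)\Big)$$
*queries. Its load is two.*

**Lemma 5.** *Any $n$ nonzero vectors in $\mathbb R^d$ have an ordering with crossing number $O_d(n^{1-1/(d-1)}\log^2(2n))$. If they are the vertices of a polytope in an affine hyperplane, the bound improves to $O_d(n^{1-1/(d-2)}\log^2(2n))$. The ordering can be found in polynomial time for fixed $d$.*

The first bound is enough for Corollary 3, but the optimal exponent requires the second. We can use it because a candidate halfspace can be verified on the vertices of one convex hull.

> **Algorithm 3: Hull.** The input is a batch $V$. Let $W$ be the set of all halfspace labelings of $V$. Repeat:
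> 1. Call $(v,y)$ *popular* if more than a fraction $d/(d+1)$ of $W$ assigns $y$ to $v$. Find $w$, with no ties on $V$, such that $h_w(v)=y$ for all popular pairs.
> 2. Let $T$ be the vertex set of $\operatorname{conv}\{v/(w\cdot v):v\in V\}$. Treat each vertex $v/(w\cdot v)$ as a question, to which worker $g$ answers $h_w(v)g(v)$.
> 3. Order $T$ by Lemma 5 and decode it by Algorithm 2.
> 4. If all vertices are positive, return $h_w$ on $V$. Otherwise pick a negative vertex $v/(w\cdot v)$, and delete from $W$ the labelings that agree with $h_w$ at $v$.

**Lemma 6.** *With probability at least $1-\delta$, Algorithm 3 decodes $n$ questions with margin $\mu$ using $\tilde O_d\big(n\gamma(\mu)+n^{(d-3)/(d-2)}/\mu^2\big)$ queries. Its load is two.*

### 4.2 Analysis of larger loads

After $2^j$ random questions, we can predict a worker's other answers with average error about $\nu+d/2^j$. Each doubling of the session doubles its price and halves the second term of this error. That term therefore costs about $d/\mu^2$ at every scale.

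The error is small only on average over the questions. We use a pilot run to find half of the questions on which it is small at all scales, decode those, and repeat on the rest.

> **Algorithm 4: Poll.** Split the batch of $n$ questions into $\lceil n/L\rceil$ sets of size at most $L$. Put $\ell=C\log(2n/\delta)$ for a large constant $C$. For each set $R$, repeat until $R$ is empty:
> 1. Put $m=|R|$, $J=\max\{1,\lceil\log_2m\rceil\}$ and $\theta=\mu/(2J)$. For a worker $g$, define labelings of $R$ as follows. Let $f_0\equiv1$ and $f_J=g$. For $0<j<J$, let $f_j$ be a halfspace with the fewest disagreements with $g$ on $2^j$ independent uniform questions from $R$, chosen by a fixed rule.
> 2. A *level-$j$ trial*, for $1\le j\le J$, draws a fresh worker, computes $f_{j-1}$ and $f_j$, and returns $Z_j(v)=(f_j(v)-f_{j-1}(v))/2$ for all $v\in R$.
> 3. Run $\lceil8\ell/\theta\rceil$ trials at each level. Let $\hat q_j(v)$ be the fraction with $Z_j(v)\ne0$, and let $a_j$ be its average over $R$. Call $v$ *calm* if $\hat q_j(v)\le2Ja_j$ for all $j$.
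> 4. Run $\lceil16\ell(2Ja_j+\theta)/\theta^2\rceil$ new trials at each level $j$, with means $\bar Z_j(v)$. For each calm $v$, output the sign of $1+2\sum_j\bar Z_j(v)$ and remove $v$ from $R$.

**Lemma 7.** *Let $L\ge1$ be an integer. With probability at least $1-\delta$, Algorithm 4 decodes $n$ questions with margin $\mu$ using*
$$\tilde O\Big(n\gamma(\mu)+\Big(1+\frac nL\Big)\frac d{\mu^2}\Big)$$
*queries. Its load is at most $L$.*

The proof uses only Sauer's bound on the number of labelings. For label questions, the lemma therefore holds with any class of VC dimension $d$ in place of halfspaces.

**Remark.** If $\nu=0$ and the load is unrestricted, the comparison part of Assumption 1 can be dropped. Run Algorithm 4 on the label questions with $L=n$, which takes $\tilde O(1/\alpha^2)$ trials in all. In each trial, obtain the worker's labels by sorting with that worker's comparisons and then running a binary search. This uses $\tilde O(1/\alpha^2)$ labels and $\tilde O(F_\infty(\alpha))$ comparisons, even if the majority comparisons contain cycles.

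### 4.3 Lower bounds

**Lemma 8.** *Under the conditions of Theorem 2(b), put $\mu=\max\{\alpha,\beta\}$. Each of the following is a lower bound on the worst-case number of queries.*

1. *For any load: $\Omega(d\gamma(\mu)/\epsilon)$, $\Omega(d/\mu^2)$ and $\Omega(1/\alpha^2)$.*
2. *For load one: $\Omega(d/(\epsilon\mu^2))$.*
3. *For load two: $\Omega\big(\lfloor d/r\rfloor\,\epsilon^{-(r-3)/(r-2)}/\mu^2\big)$, for every integer $3\le r\le d$.*

When $d\ge\log_2(1/\epsilon)$, taking $r=\lceil\log_2(1/\epsilon)\rceil$ shows that a second question saves only logarithmic factors. Longer sessions are therefore necessary in high dimension.

### 4.4 Proof outline of Theorem 2

For (a), we draw $\tilde O(d/\epsilon)$ instances, recover all their labels with Lemma 6 or 7, and run a noise-free learner. The labels are decoded either directly or through Algorithm 1. Part (b) collects the bounds of Lemma 8. Appendix E gives the details.

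## 5 Conclusion and Future Works

For small $\epsilon$, the quadratic overhead of crowd learning is due to workers deviating from their own halfspaces. If they merely disagree with one another, the overhead is linear, and a second question per worker achieves it.

Our bounds match up to logarithmic factors at loads one and two (the latter for fixed $d$), and at loads of at least $d/\max\{\alpha,\beta\}$. We have not determined the exact tradeoff between these loads. For $\nu>0$, Algorithm 4 minimizes disagreements over halfspaces, and we do not know whether its query bound is attainable in time polynomial in $d$.

## A Proof of Proposition 1

On the sample and its differences, $h^*$ agrees with a weight vector without ties. The comparisons thus define a total order in which negatives precede positives, so step 3 is correct.

If $R$ has $a$ negatives and $b$ positives, the expected number of instances removed is
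$$\frac{a(a+1)+b(b+1)}{2(a+b)}\ge\frac{|R|}4.$$
After $t$ rounds, $\mathbb E|R_t|\le(3/4)^tn\le e^{-t/4}n$, and hence $\mathbb E\sum_t|R_t|\le4n$. Both claims follow from Markov's inequality. ∎

## B Analysis of Load Two

### B.1 Proof of Lemma 4

Let $q_i=\Pr[g(v_i)\ne g(v_{i'})]$, and call $j$ the *level* of $i$. We apply Hoeffding's inequality to step 1 and Lemma 10 to the two stages of step 2. With probability at least $1-4ne^{-\ell}=1-\delta$, we have $|\hat p_0-p(v_0)|\le\mu$, and every $i\geq1$ satisfies
$$q_i\le2\hat q_i+\theta_j,\qquad\hat q_i\le2q_i+\theta_j,\qquad\big|2\bar Z-(p(v_i)-p(v_{i'}))\big|\le2\theta_j.$$
The first inequality guarantees that the second stage has enough trials for the third.

*Correctness.* Passing from $i$ to $i'$ clears the lowest nonzero bit of $i$. The route from $i$ to $0$ therefore uses each level at most once, and
$$|\hat p_i-p(v_i)|\le\mu+2\sum_{j\ge0}\theta_j=\mu+\frac{\pi^2}{12}\mu<2\mu.$$
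Since $h^*(v_i)p(v_i)\ge2\mu$, every sign is correct.

*Cost.* Assumption 2 gives $q_i\le2\nu+\Pr[h_w(v_i)\ne h_w(v_{i'})]$. There are at most $n/2^j$ indices of level $j$, and their intervals $[i',i]$ are disjoint. A fixed $h_w$ can thus separate the endpoints of at most $\kappa$ of these intervals. Averaging over $w$,
$$\sum_{i\text{ of level }j}q_i\le\frac{2\nu n}{2^j}+\kappa.$$
Index $i$ costs $O(\ell(1/\theta_j+q_i/\theta_j^2))$ queries. Level $j$ therefore costs
$$O\big(\ell(j+1)^4\big(2^{-j}n\gamma(\mu)+\kappa/\mu^2\big)\big).$$
Summing over $0\le j\le\log_2n$ and adding $O(\ell/\mu^2)$ for step 1 gives the bound. ∎

### B.2 Proof of Lemma 5

We apply Theorem 11 to the halfspace labelings of the given vectors. There are at most $(n+1)^d$ of these, and they can be listed in polynomial time for fixed $d$. Any $r$ hyperplanes through the origin form $O_d(r^{d-1})$ open cells, which gives the first bound.

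For the second, identify the affine hyperplane with $\mathbb R^k$, where $k=d-1$. Let $T$ be the vertex set of the polytope $K$. It suffices to show that $r$ affine hyperplanes avoiding $T$ divide $T$ into $O_k(r^{k-1})$ classes.

Add $k+1$ hyperplanes bounding a simplex that contains $K$ in its interior. Perturb all hyperplanes into general position, without moving any across a point of $T$. We count the closed cells that contain a point of $T$. These cells are bounded.

Call a closed face of the arrangement *mixed* if it meets $K$ but is not contained in $K$. Each cell being counted is mixed, because it has an extreme point of $K$ in its interior. Charge the cell to one of its minimal mixed faces $F$, possibly the cell itself. A single point cannot be mixed, so there are two cases.

- Suppose $\dim F=1$. The line through $F$ meets $K$ in an interval, so it contains at most two mixed edges.
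- Suppose $\dim F\ge2$. By minimality, each facet of $F$ is either contained in $K$ or disjoint from $K$. The relative boundary of $F$ is connected, so all facets are of the same kind. They cannot all lie in $K$, since then $F\subseteq K$. Hence the convex set $K\cap\operatorname{aff}F$ meets $F$ but misses its relative boundary, and so lies in the relative interior of $F$. No other face spanning $\operatorname{aff}F$ meets $K$.

Thus each flat of positive dimension is spanned by at most two charged faces. There are at most $\sum_{j\le k-1}\binom{r+k+1}{j}=O_k(r^{k-1})$ such flats. Each face belongs to at most $2^k$ cells, which proves the count. ∎

### B.3 Proof of Lemma 6

Multiplying a question by a nonzero scalar, and its answers by the sign of that scalar, preserves both margin and coherence. So Lemma 4 applies in step 3. Suppose for now that every call to Algorithm 2 succeeds.

*Step 1 is feasible.* Each popular pair is violated by less than a fraction $1/(d+1)$ of $W$. Any $d+1$ popular pairs are therefore satisfied by a common halfspace labeling. By Helly's theorem, the finitely many convex sets $\{w:y\,w\cdot v>0\}$, one for each popular pair, have a common point. Their intersection is open, so it contains a point with no ties on $V$.

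*The output is correct.* If $h^*$ is positive on $T$, then it is positive on $\operatorname{conv}T$, and hence on every $v/(w\cdot v)$. This says that $h^*=h_w$ on $V$.

*There are few rounds.* A negative vertex gives a question $v$ with $h^*(v)\ne h_w(v)$. The pair $(v,h^*(v))$ is then not popular, so at most a fraction $d/(d+1)$ of $W$ survives step 4. The labeling $h^*$ always survives, and initially $|W|\le(n+1)^d$. There are thus $O(d^2\log(2n))$ rounds.

Divide $\delta$ equally among this many calls. Each set $T$ is the vertex set of a polytope in the hyperplane $\{u:w\cdot u=1\}$. Lemmas 4 and 5 now give the stated cost. ∎

## C Analysis of Larger Loads

We prove Lemma 7. Fix one iteration, with its set $R$ of size $m$. A level-$j$ trial asks its worker at most $\min\{2^{j+1},m\}$ distinct questions, so the load is at most $L$.

*Average variance.* Let $\operatorname{err}(f)$ be the fraction of $R$ on which $f\ne g$, and let $\operatorname{opt}(g)$ be its minimum over halfspaces. Assumption 2 gives $\mathbb E\operatorname{opt}(g)\le\nu$.

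Fix $g$ and $0<j<J$, and put $t=2^j\le m$. Apply Lemma 10(a) to the error indicator of each of the at most $(m+1)^d$ halfspace labelings, with parameters $\ell'=d\ln(m+1)+\ln t$ and $\theta'=8\ell'/t$. With probability at least $1-2/t$, its conclusion holds for all of them. Since $f_j$ minimizes the empirical error, we then have $\operatorname{err}(f_j)\le4\operatorname{opt}(g)+3\theta'$. It follows that
$$\mathbb E\operatorname{err}(f_j)\le4\nu+O(d\ell/2^j).$$
This bound is trivial for $j=0$ and $j=J$.

Let $q_j(v)=\Pr[Z_j(v)\ne0]$. If $Z_j(v)\neq0$, then one of $f_{j-1},f_j$ differs from $g$ at $v$. Therefore
$$\bar q_j:=\frac1m\sum_{v\in R}q_j(v)=O\Big(\nu+\frac{d\ell}{2^j}\Big).\tag{C.1}$$

*Correctness.* The law of $f_j$ is the same in the trials of levels $j$ and $j+1$. Hence
$$p(v)=1+2\sum_{j=1}^J\mathbb EZ_j(v).$$
By Lemma 10(a), except with probability $2mJe^{-\ell}$, all $j$ and $v$ satisfy
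$$q_j(v)\le2\hat q_j(v)+\theta,\qquad\hat q_j(v)\le2q_j(v)+\theta.\tag{C.2}$$
A calm $v$ then has $q_j(v)+\theta\le2(2Ja_j+\theta)$. The trials in step 4 are fresh, so Lemma 10(b) applies. Except with probability $2mJe^{-\ell}$, each calm $v$ has $|\bar Z_j(v)-\mathbb EZ_j(v)|\le\theta$ at every level. Its estimate is then within $2J\theta=\mu$ of $p(v)$, and so has the correct sign.

*Cost.* By (C.2), $a_j\le2\bar q_j+\theta$. Using (C.1) and $2^J\le2m$, the iteration costs
$$\sum_{j=1}^J2^{j+1}\cdot O\Big(\frac{\ell J(\bar q_j+\theta)}{\theta^2}\Big)=\tilde O\Big(m\gamma(\mu)+\frac d{\mu^2}\Big).$$

By Markov's inequality, each level disqualifies at most a fraction $1/(2J)$ of $R$. At least half of $R$ is therefore calm, and each initial set is exhausted within $1+\log_2n$ iterations. Summing over these iterations and over the $\lceil n/L\rceil$ sets gives the query bound. The values of $m$ sum to at most $2n$, so the total failure probability is $O(n\log(2n)e^{-\ell})\le\delta$. ∎

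## D Analysis of the Lower Bounds

### D.1 A direct sum

A *block* consists of:

- a set $U\subset\mathbb R^r\setminus\{0\}$ with $r\le d$ and $|U|\le1/(16\epsilon)$;
- distinct halfspace labelings $h_1,\dots,h_t$ of $U$, where $t\ge2$;
- distributions $\mathcal P_0,\dots,\mathcal P_t$ on labelings of $U$, such that for $i\ge1$ the crowd $\mathcal P_i$ is $\nu$-coherent and has margin $\mu$ for the target $h_i$.

For a procedure that asks label questions on $U$, write $\mathbf P_i$ for the law of its transcript when the workers come from $\mathcal P_i$.

**Lemma 9.** *Suppose that, for every $q$, each procedure of load at most $L$ making at most $q$ queries satisfies $\sum_{i=1}^t\mathrm{KL}(\mathbf P_0\|\mathbf P_i)\le Kq$. Then every learner as in Theorem 2(b) needs $\Omega(\lfloor d/r\rfloor\,t/K)$ queries, even with comparisons.*

*Proof.* Place $k=\lfloor d/r\rfloor$ copies of $U$ in orthogonal subspaces, and list all their points as $z_1,z_2,\dots$. Let $\mathcal D$ be uniform on the instances $x_a=M^az_a$.

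Any choice of one halfspace labeling per copy is realized by a single $w\in\mathbb R^d$ without ties. Fix one such $w$ for each of the finitely many choices. For large enough $M$, all of them satisfy
$$h_w(x_a-x_{a'})=h_w(x_a)\quad\text{whenever }a>a'.\tag{D.1}$$

Draw $i_1,\dots,i_k$ independently and uniformly from $\{1,\dots,t\}$. The target is the fixed vector that equals $h_{i_b}$ on each copy $b$. A worker labels the copies independently, following $\mathcal P_{i_b}$ on copy $b$. For $a>a'$, it answers the comparison $x_a-x_{a'}$ with its label for $x_a$, and the reversed comparison with the opposite sign.

By (D.1), this crowd is $\nu$-coherent and has margin $\mu=\max\{\alpha,\beta\}$ on all questions. Both assumptions hold, and every comparison amounts to one label question.

Take a learner that uses $Q$ queries, and stop it if it tries to exceed $Q$. With probability at least $2/3$, its output errs on at most $\epsilon k|U|\le k/16$ instances. For a uniformly random copy $b$, the output is thus entirely correct on that copy with probability at least $\frac23\cdot\frac{15}{16}=\frac58$. With probability at least $\frac{15}{16}$, that copy receives at most $q=16Q/k$ queries.

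Now take a single block with an unknown uniform index $i$. Embed it as a random copy $b$, simulate the other copies, and stop before exceeding $q$ real queries. This procedure has load at most $L$ and identifies $i$ with probability at least $9/16$.

Under $\mathbf P_0$, the probability of outputting $i$, averaged over $i$, is at most $1/t\le1/2$. The average total variation distance between $\mathbf P_0$ and $\mathbf P_i$ is therefore at least $1/16$. Pinsker's and Jensen's inequalities give $Kq\ge t/128$, that is, $Q\ge kt/(2048K)$. ∎

### D.2 Proof of Lemma 8

We bound divergences by the chain rule and the inequality
$$\mathrm{KL}(\mathrm{Ber}(a)\|\mathrm{Ber}(b))\le\frac{(a-b)^2}{b(1-b)}.\tag{D.2}$$
Workers are independent, so the conditional law of an answer depends on the transcript only through what is already known about that worker. Repeating a question to the same worker contributes nothing.

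**The terms $d/\mu^2$ and $1/\alpha^2$.** Take $r=1$, $U=\{1\}$ and its two labelings. Under $\mathcal P_1$ and $\mathcal P_2$ a worker is correct with probability $\frac12+\mu$, and under $\mathcal P_0$ it answers with a fair sign. Every worker is a halfspace. By (D.2), $K=O(\mu^2)$, and Lemma 9 gives $\Omega(d/\mu^2)$.

If $\mathcal D$ is a point mass, no comparison is available. The same two-point argument with margin $\alpha$ then gives $\Omega(1/\alpha^2)$.

**A common construction.** Put $s=\lfloor1/(16\epsilon)\rfloor$, so that $s\ge2$ and $s\ge1/(32\epsilon)$. For $r\ge3$, let $U$ consist of the points $z_i=(u_i,1)$, where $u_1,\dots,u_s$ are distinct unit vectors in $\mathbb R^{r-1}$.

Let $h_0\equiv-1$, and for $i\ge1$ let $h_i$ be positive only at $z_i$. These labelings are realized by $(0,-1)$ and by $(u_i,-\tau)$, with $\tau<1$ close to $1$.

Let $\lambda=4\mu\le\frac14$. Fix a distribution $\mathcal B$ on halfspace labelings that is invariant under negation, and a slip rate $\sigma\le\min\{\nu,\frac14\}$. For $0\le i\le s$, a worker from $\mathcal P_i$ is generated as follows:

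1. Its base labeling is $h_i$ with probability $\lambda$, and is otherwise drawn from $\mathcal B$.
2. Each label is then flipped independently with probability $\sigma$.

This crowd is $\nu$-coherent, and $\mathbb E[g(z)h_i(z)]=\lambda(1-2\sigma)\ge2\mu$ for all $z\in U$. We have a block with $t=s$.

**The term $d\gamma(\mu)/\epsilon$.** Take $r=3$, $\mathcal B$ uniform on $\{h_0,-h_0\}$, and $\sigma=\min\{\nu,\frac14\}\ge\nu/2$. For each worker, add to the transcript whether its base is $-h_0$. This can only increase the divergences, and the added bit has the same law for every $i$.

Given the bit, a worker's labels are independent. Their laws under $\mathcal P_0$ and $\mathcal P_i$ differ only at $z_i$, and only if the base is not $-h_0$. In that case a positive answer has probability $\sigma$ under $\mathcal P_0$ and $\sigma+\Delta$ under $\mathcal P_i$, where
$$\Delta=(1-2\sigma)\frac{2\lambda}{1+\lambda}\in[3\mu,8\mu].$$
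We have $\sigma+\Delta\le\frac34$, and each query contributes to the divergence for at most one $i$. So (D.2) gives $K=O(\mu^2/(\mu+\nu))=O(1/\gamma(\mu))$. Lemma 9 gives $\Omega(d\gamma(\mu)/\epsilon)$ for every load.

**Load one.** Use the same block with $\sigma=0$, and do not reveal the bit. Every query goes to a fresh worker. A query at $z_i$ is answered positively with probability $\frac12-2\mu$ under $\mathcal P_0$ and $\frac12+2\mu$ under $\mathcal P_i$. Other queries have equal laws under the two. Hence $K=O(\mu^2)$, and the bound is $\Omega(d/(\epsilon\mu^2))$.

**Load two.** Put $\varphi=s^{-1/(r-2)}$. A cap of angular radius $\varphi$ on $S^{r-2}$ has normalized measure at most $\frac12\sin^{r-2}\varphi\le1/(2s)$. We can therefore choose $u_1,\dots,u_s$ greedily, avoiding the caps around the earlier points and their negatives. All pairwise angles then lie in $[\varphi,\pi-\varphi]$.

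Take $\sigma=0$, and let $\mathcal B$ be the law of $h_{(\xi,0)}$ for a standard Gaussian vector $\xi$. Under $\mathcal B$, each of the four sign patterns on two distinct points has probability at least $\varphi/(2\pi)$. Under any $\mathcal P_i$, each such pattern therefore has probability at least $\varphi/9$, and each single answer has probability at least $3/8$.

The distributions $\mathcal P_0$ and $\mathcal P_i$ differ by at most $\lambda$ on any event. Condition on at most one earlier answer of the same worker. The conditional probabilities of the next answer differ by at most $2\lambda/(3/8)\le6\lambda$, and they lie in $[\varphi/9,1-\varphi/9]$. By (D.2), the query contributes $O(\mu^2/\varphi)$ to $\mathrm{KL}(\mathbf P_0\|\mathbf P_i)$.

The contribution is zero unless $z_i$ is the current question or that worker's earlier question. Each query thus contributes for at most two values of $i$, so $K=O(\mu^2/\varphi)$. Lemma 9 gives
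$$\Omega\big(\lfloor d/r\rfloor\,s\varphi/\mu^2\big)=\Omega\big(\lfloor d/r\rfloor\,\epsilon^{-(r-3)/(r-2)}/\mu^2\big).\qquad∎$$

## E Proofs of Theorem 2 and Corollary 3

**Theorem 2(a).** Draw $n=O((d+\log(1/\delta))/\epsilon)$ instances. By Theorem 12, it suffices to label all of them correctly.

A batch of at most $n$ questions with margin $\mu$ can be decoded with $\tilde O(F_L(\mu))$ queries. For $L=1$ use separate votes, for $L=2$ use Lemma 6, and for $L=\infty$ use Lemma 7 with load $\lceil d/\mu\rceil$. Decoding the label questions gives the first learner.

For the second learner, run Algorithm 1 for at most $N=\lceil4\ln(n/\delta)\rceil$ rounds. Allow failure probability $\delta/N$ for each vote and each decoding. The votes use $O(N\alpha^{-2}\log(N/\delta))$ labels, and the decodings use $\tilde O(F_L(\beta))$ comparisons. Including Proposition 1 and Theorem 12, the failure probability is at most $5\delta$, and we rescale $\delta$.

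For fixed $d$, the halfspace labelings can be listed in polynomial time, so all steps run in polynomial time. If $\nu=0$, a worker's answers on a batch almost surely agree with a halfspace. Each $f_j$ in Algorithm 4 is then found by linear programming.

**Theorem 2(b).** Use Lemma 8, with $r=d$ for load two. The largest of a constant number of lower bounds is at least a constant times their sum. ∎

**Corollary 3.** Take $n=O(d/\epsilon)$. In Algorithm 1, decode each batch by Algorithm 2 alone, using the first ordering of Lemma 5. By Proposition 1, there are $O(\log n)$ batches of total size $O(n)$. By Lemma 4, the number of comparisons is
$$O\big(\gamma(\beta)\,n\log n\big)+\tilde O_d\big(n^{1-1/(d-1)}/\beta^2\big),$$
with an absolute constant in the first term. For $\epsilon\le1/d$, the first term is $O(\gamma(\beta)m_\epsilon)$. The second term and the number of labels are both $o(m_\epsilon)$ as $\epsilon\to0$. ∎

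## F Useful Lemmas

**Lemma 10.** *Take $N$ independent copies of a variable $Z\in\{-1,0,1\}$ with $q=\Pr[Z\ne0]$. Let $\bar Z$ be their mean and $\hat q$ the fraction that are nonzero. For $\theta,\ell>0$, each of the following holds with probability at least $1-2e^{-\ell}$.*

*(a) If $N\ge8\ell/\theta$, then $q\le2\hat q+\theta$ and $\hat q\le2q+\theta$.*

*(b) If $N\ge8\ell(q+\theta)/\theta^2$, then $|\bar Z-\mathbb EZ|\le\theta$.*

*Proof.* Both $Z$ and $|Z|$ have variance at most $q$ and lie within $2$ of their means. By Bernstein's inequality, each empirical mean deviates by at most $\sqrt{2q\ell/N}+4\ell/(3N)$, except with probability $2e^{-\ell}$. In (a) this is at most $\sqrt{q\theta}/2+\theta/6\le(q+\theta)/2$. In (b) it is at most $\theta/2+\theta/6$. ∎

**Theorem 11** (Chazelle and Welzl [1989]). *Let $\mathcal F$ be a family of binary labelings of an $n$-element set, and let $k\ge1$. Suppose that, for every $r\ge1$, any $r$ members of $\mathcal F$ divide the set into at most $Ar^k$ classes. Then the set has an ordering along which each member of $\mathcal F$ changes value $O_{A,k}(n^{1-1/k}\log^2(2n))$ times. The ordering can be computed in time polynomial in $n$ and $|\mathcal F|$.*

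**Theorem 12** (Hanneke [2016]). *In the realizable setting, a class of VC dimension $d$ can be learned to error $\epsilon$, with probability at least $1-\delta$, from $O((d+\log(1/\delta))/\epsilon)$ independent correctly labeled examples. The learner returns a majority vote of hypotheses, and runs in polynomial time given an algorithm for finding a consistent hypothesis.*
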